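# The Cost of Translating Loop Summaries into Positive Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proof by *loop summaries* can be turned into a proof by *invariants*, but the known translation places the summary under an implication and a universal quantifier. We study the cost of using only *positive* invariants, built from finite-memory programs by choice, sequencing and conjunction. We give a refinement problem over uninterpreted actions, with an $n$-bit register, that one summary proves. A proof by positive invariants with $k$ ghost bits and conjunctions of width $c<2^n$ needs induction on

$$\left\lceil 2^{-k}\binom{2^n}{\lceil 2^n/(c+1)\rceil}\right\rceil$$

different loops, up to a factor $2^{O(n)}$, even if all first-order reasoning is free. That many also suffice. The same argument separates left-handed from right-handed Kleene algebra exponentially, for derivations without a substitution rule, although both prove the same equations.

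## 1 Introduction

A loop can be verified forwards, with an *invariant* that describes the iterations done so far [10], or backwards, with a *summary* that describes those still to come [8, 17, 19]. Ernst [4] proves both approaches complete and translates between them. The core of the invariant constructed from a summary $R$ in [4, Prop. 1] is

$$J(s_0,s)\ :\Longleftrightarrow\ \forall s_n.\ R(s,s_n)\Rightarrow R(s_0,s_n). \tag{1}$$

Ernst notes that the quantifier can hinder automation, and identifies a functional case in which it disappears [4, Prop. 3]. His phone number example shows another route. There the obvious invariant is true, but checking it takes a lemma with its own induction, because the specification recurses in the opposite direction.

How far can the translation be improved? One would like to avoid (1) at the price of a few lemmas or ghost variables. There is reason for hope, since forward induction alone proves every valid inclusion between regular programs [1, 3, 13, 14]. We show that the price can be doubly exponential.

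**Contribution and Outline:** We count the inductions in proofs whose invariants are positive, program-like assertions (Sec. 3).

- We give a problem over $N$ values that one summary proves. With $k$ ghost bits and conjunctions of width $c<N$, invariants need at least $\beta/(2^{k+1}N^4)-1$ inductions, where $\beta=\binom{N}{\lceil N/(c+1)\rceil}$ (Thm. 1 in Sec. 4).
- We match this bound for all such $k$ and $c$, up to a factor polynomial in $N$ (Thm. 2 in Sec. 5).
- We give an inequality between regular expressions of length $O(N)$ that needs one left-handed induction, but $2^{N-O(\log N)}$ lines in a right-handed derivation without a substitution rule (Thm. 3 in Sec. 6).

All results have mirror images in which the two approaches swap roles. The gap does not come from a lack of expressiveness: the strongest invariant of our loop has constant size. The expense lies in discharging the proof obligations.

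**Scope:** Ghost memory is finite, and actions are uninterpreted. Invariants may contain arbitrary tests on the memory. Otherwise they contain no negation, universal quantifier or converse, and no conjunction inside a loop body. Their size is unrestricted, as is all first-order reasoning between inductions.

## 2 Motivation and Overview

The running example permutes an array of $N$ cells by two actions: $a$ rotates it by one position, and $b$ swaps cells 0 and 1.

```
// loop W           // specification S_0, with x local
while (*)           x = *;
  if (*) a();       while (*)
  else   b();         if (*) { a(); x = (x+1) % N; }
                      else   { b(); if (x < 2) x = 1-x; }
                    assume x == 0;
```

**Specification.** As usual in refinement, the specification is a nondeterministic program. It guesses an element and follows its position $x$. The claim that $W$ refines $S_0$ says that, whichever actions are executed, some original element ends up in cell 0. Write $S_j$ for the same specification with final test $x=j$. For $N=2^n$, the program text has size $O(n)$.

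**Proofs.** The specification is itself a summary. If an action is put in *front* of a run of $S_0$, we adjust the guess and have a run of $S_0$ again.

If an action is put at the *end*, the element we followed leaves cell 0. We therefore need $S_1$ and $S_{N-1}$ as well, and eventually all $N$ specifications. Their conjunction is an invariant, which plays the role of the quantifier in (1).

With fewer conjuncts, a proof can introduce auxiliary loops that follow whole sets of elements. To show that nothing cheaper works, we build a model in which loops suffer *faults*: the followed element may jump to another cell. A loop that follows only a few cells admits jumps to all the others. We show that forward induction remains valid in this model, unless it is applied to loops that follow many cells at once. Such loops need much memory or deep nesting.

## 3 Preliminaries

Fix the actions $\Sigma=\{a,b\}$ and a finite nonempty set $D$ of *memory states*, which includes the values of all ghost variables. Let $d=|D|$.

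**Definition 1 (Programs and Assertions).** *Programs* are given by

$$e::=a\mid b\mid\rho\mid e+e\mid ee\mid e^*\qquad(\rho\subseteq D\times D).$$

A program $e^*$ is a *loop*. *Positive assertions*, or just assertions, are built from programs by sum, product and intersection $\cap$. A program has *width* 1. The width of a sum or product is the maximum of the widths of its parts, and that of an intersection is their sum.

We write $0$, $1$ and $\top$ for the empty, identity and full relations on $D$. The test $[\varphi]$ is the identity restricted to memory states satisfying $\varphi$, and $[p]=\{(p,p)\}$. A while loop with test $t$ and body $B$ is $(tB)^*\neg t$.

**Definition 2 (Interpretations).** An *interpretation* has a set $U$ of external states and assigns to each assertion a relation on $D\times U$.

- Each action is a relation on $U$ and leaves the memory unchanged.
- Each $\rho$ acts on the memory and leaves the external state unchanged.
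- Sum, product and $\cap$ are union, composition and intersection.
- Each loop denotes *some* relation that satisfies the unfolding equations

$$e^*=1+ee^*=1+e^*e. \tag{2}$$

We write $\le$ for inclusion. Note that actions commute with every $\rho$. The intended meaning of $e^*$ is the reflexive transitive closure, but a prover that merely unfolds definitions knows only (2). Anything more must come from induction.

**Definition 3 (Cost of a Proof).** The induction rules for a loop $e^*$ are

$$\mathrm{Inv}_c:\quad Je\le J\ \Rightarrow\ Je^*\le J,\qquad\qquad \mathrm{Sum}_c:\quad eR\le R\ \Rightarrow\ e^*R\le R,$$

where $J$ and $R$ range over assertions of width at most $c$. The cost $\mathrm{inv}_c(f\le g)$ is the least size of a set $\Lambda$ of loops such that $f\le g$ holds in every interpretation satisfying $\mathrm{Inv}_c$ for all loops in $\Lambda$. The cost $\mathrm{sum}_c$ is defined likewise.

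These are the rules for relational invariants and summaries of [4, Sec. 4], in the absence of runtime errors and `break`. The set $\Lambda$ may contain auxiliary loops of any size. A first-order proof from (2) and $m$ instances of $\mathrm{Inv}_c$ shows that the cost is at most $m$. A lemma that is generic in a program counts once for each loop at which it is instantiated.

If (1) were allowed as an invariant, the summary rule would follow from the invariant rule for the same loop. Indeed, (1) is the largest relation $J$ with $JR\le R$. So $eR\le R$ gives $1\le J$ and $Je\le J$, and hence $e^*R\le JR\le R$.

The *mirror image* of an assertion reverses all products and transposes all $\rho$. Taking the converse of every relation in an interpretation shows that mirroring a claim exchanges $\mathrm{inv}_c$ and $\mathrm{sum}_c$.

**The Running Example.** Throughout, $N\ge4$ is even and $\Omega=\{0,\dots,N-1\}$. Words act on $\Omega$ from the right: $i^a=i+1\bmod N$, and $b$ exchanges 0 and 1. Take $D=\Omega\times\{0,1\}^k$, with register $x$ and $k$ ghost bits. For $\ell\in\Sigma$, let $\sigma_\ell$ be the assignment $x:=x^\ell$. Define

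$$W=(a+b)^*,\qquad L=(a\sigma_a+b\sigma_b)^*,\qquad S_j=\top L\,[x=j]\,\top .$$

We have $\top[x=j]\top=\top$, $\ \top\sigma_\ell=\top$ and $[x=j]\top=\sigma_\ell[x=j^\ell]\top$. By (2), every interpretation therefore satisfies

$$1\le S_j,\qquad \ell S_j\le S_j,\qquad S_j\ell\le S_{j^\ell},\qquad S_j\top\le S_j. \tag{3}$$

**Proposition 1 (Short Proofs).** *The claim $W\le S_0$ has no proof without induction, and $\mathrm{sum}_1(W\le S_0)=\mathrm{inv}_N(W\le S_0)=1$.*

*Proof.* Let $U$ have two elements and let both actions be the identity. Interpret $W$ as the full relation and every other loop as the closure of its body. Then (2) holds and the claim fails. With induction on $W$, the claim follows from (3) by the summary $S_0$ or by the invariant $\bigcap_j S_j$. ∎

## 4 A Lower Bound for Verification with Invariants

Fix $1\le c<N$ and put

$$\tau=\left\lceil\frac N{c+1}\right\rceil,\qquad \beta=\binom N\tau .$$

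Then $1\le\tau\le N/2$ and $(c+1)(\tau-1)<N$. A subset of $\Omega$ is *large* if it misses at most $\tau-1$ points. A large set has more than $N/2$ points, so a permutation group has at most one large orbit. Until Thm. 1, the memory $D$ is arbitrary.

**Shallow Loops Follow Few Cells.** A language over $\Sigma$ is *dense* if every word is a factor of one of its words, and *thin* otherwise. Thin languages are closed under union and product: if $u$ is no factor in $X$ and $v$ is no factor in $Y$, then $uv$ is no factor in $X\cup Y$ or $XY$. The *star height* of a regular language is the least nesting depth of stars in a regular expression for it.

The following lemma adapts McNaughton's method for star height [16], combined with a connectivity argument as in [7].

**Lemma 1 (Large Orbits).** *Let $K$ be a dense regular language of star height at most $h$, whose words induce permutations in a subgroup $H$ of $G=\mathrm{Sym}(\Omega)$. If $2N^3h<\beta$, then $H$ has a large orbit.*

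*Proof.* Suppose that it has none.

*Step 1: the index of $H$ is at least $\beta$.* If some orbit has size $r\ge N/2$, then $r\le N-\tau$, and the index is at least $\binom Nr\ge\beta$. Otherwise all orbit sizes $r_i$ are below $N/2$. Since $(r!)^{1/r}$ increases with $r$, we get $|H|\le\prod_i r_i!\le((N/2)!)^2$. The index is then at least $\binom N{N/2}\ge\beta$.

*Step 2: the coset graph is well connected.* Let $V$ be the set of right cosets of $H$, with an edge labelled $\ell$ from $v$ to $v\ell$. The word $a^{N-i}ba^i$ exchanges $i$ and $i+1$. So we can fix for each $g\in G$ a word $w_g$ that induces it and has length at most $(N+1)\binom N2\le N^3/2-1$.

Let $Z\subseteq V$ with $|Z|\le h$. Choose $v\in V$ and $g\in G$ uniformly and independently. Then $(v,vg)$ is uniform on $V^2$. For fixed $g$, each vertex of the walk from $v$ along $w_g$ is uniform on $V$. The walk thus meets $Z$ with probability at most $N^3h/(2|V|)<1/4$.

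Hence more than half of all ordered pairs are mutually reachable in $V\setminus Z$. It follows that $V\setminus Z$ has a strongly connected component $C_Z$ with more than $|V|/2$ vertices, and so with at least two. Any two such majorities meet. Therefore $C_{Z'}\subseteq C_Z$ whenever $Z\subseteq Z'$ and $|Z'|\le h$.

*Step 3: shallow expressions omit a walk.* Let $f$ be a regular expression all of whose words lead from a vertex $p$ to a vertex $q$, and let $|Z|+\mathrm{height}(f)\le h$. We claim that some walk of positive length in $C_Z$ is *omitted*: it is not a subwalk of any walk from $p$ labelled by a word of $f$. We use induction on $f$.

- If the language of $f$ is finite, any sufficiently long walk is omitted.
- If $f=f_1+f_2$, join the walks omitted by $f_1$ and $f_2$ by a path in $C_Z$.
- If $f=f_1f_2$ has nonempty language, all words of $f_1$ lead from $p$ to one vertex, because words permute $V$. Join the two omitted walks in this order. An occurrence of the result would contain the first within the $f_1$-part or the second within the $f_2$-part.
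- If $f=f_1^*$, all words of $f_1$ lead from $p$ to $p$. Take a walk in $C_{Z\cup\{p\}}$ omitted by $f_1$. It avoids $p$, so any occurrence of it would lie within a single iteration.

*Step 4: contradiction.* Apply Step 3 to an expression for $K$, with $Z=\emptyset$ and $p=q=H$. Let the omitted walk start at $v$ and have label $w$. For each $g\in G$, extend $w_gw$ to a word that induces the identity, and let $z$ be the concatenation of all these words. From any starting vertex, the walk along $z$ contains the omitted walk, since some $g$ takes that vertex to $v$. So $z$ is no factor in $K$, which contradicts density. ∎

**A Semantics with Faults.** Let $M=\Sigma^*\uplus\Omega$, and call the elements of $\Omega$ *faults*. Words multiply by concatenation, and

$$i\cdot w=i^w,\qquad \mu\cdot i=i\qquad(i\in\Omega,\ w\in\Sigma^*,\ \mu\in M).$$

This makes $M$ a monoid with unit $\varepsilon$. Any product that involves a fault is a fault. We use $D\times D$ matrices whose entries are subsets of $M$, with entrywise union and intersection and the usual matrix product. For such a matrix $E$, let $E^*=\bigcup_{j\ge0}E^j$ and $E^+=EE^*$.

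**Definition 4 (Fault Semantics).** Fix a finite set $\Lambda$ of loops. The matrix $[\![\ell]\!]$ is diagonal with entries $\{\ell\}$. The matrix $[\![\rho]\!]$ has entry $\{\varepsilon\}$ at the pairs in $\rho$ and is empty elsewhere. Sum, product and intersection are the matrix operations.

For a loop $e^*$, let $E=[\![e]\!]$. For $r\in D$, let $K_r$ be the set of words in $(E^*)_{rr}$. It is a monoid, so it induces a subgroup $H_r$ of $\mathrm{Sym}(\Omega)$. Define a diagonal matrix $F$ by

$$F_r=\begin{cases}\text{the large orbit of }H_r&\text{if }e^*\in\Lambda,\ K_r\text{ is dense, and this orbit exists},\\ \Omega&\text{if }e^*\notin\Lambda\text{ and }(E^+)_{rr}\text{ contains a word},\\ \emptyset&\text{otherwise},\end{cases}$$

and set $[\![e^*]\!]=(E\cup F)^*$.

**Lemma 2 (Adequacy).** *There is an interpretation in which $X\le Y$ holds if and only if $[\![X]\!]\subseteq[\![Y]\!]$, for all assertions $X,Y$.*

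*Proof.* We first check (2) for $Y=(E\cup F)^*$. If $F_r\neq\emptyset$, then $(E^+)_{rr}$ contains a word $w$, and $F_r=wF_r=F_rw$. So $F\subseteq E^+F$ and $F\subseteq FE^+$, which give $FY\subseteq EY$ and $YF\subseteq YE$. Hence $Y=1\cup EY=1\cup YE$.

To turn matrices into relations we use a standard step-by-step construction, cf. [9]. We build a partially ordered set $U$, with a label $\lambda(s,s')\in M$ for each pair $s\preceq s'$, such that:

1. $\lambda(s,s')=\varepsilon$ if and only if $s=s'$;
2. $\lambda(s,s')\lambda(s',s'')=\lambda(s,s'')$;
3. if $\lambda(s,s'')=\mu\nu$, then $\lambda(s,s')=\mu$ and $\lambda(s',s'')=\nu$ for some $s'$;
4. every element of $M$ is a label.

Start with disjoint two-element chains, one for each label other than $\varepsilon$. Suppose that $\lambda(s,s'')=\mu\nu$ with $\mu,\nu\ne\varepsilon$. Add a new point $s'$ that lies above exactly the points $y\preceq s$ and below exactly the points $z\succeq s''$. Put $\lambda(y,s')=\lambda(y,s)\mu$ and $\lambda(s',z)=\nu\lambda(s'',z)$. This preserves 1, since $\varepsilon$ has no nontrivial factorization, and it preserves 2 by associativity. Treat all factorizations in turn, in countably many rounds. The limit satisfies 3.

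Map a matrix $X$ to the relation

$$\{((p,s),(q,s')):\ s\preceq s',\ \lambda(s,s')\in X_{pq}\}.$$

This map preserves union and intersection, and it preserves products by 2 and 3. Actions leave the memory unchanged, and by 1 each $\rho$ has its required meaning. By 4, the map reflects inclusion. ∎

**Lemma 3 (Dichotomy).** *Suppose that $2N^3|\Lambda|d<\beta$, and let $J$ be an assertion of width $c'\le c$. Then every entry of $[\![J]\!]$ either is a thin set of words or misses at most $c'(\tau-1)$ faults.*

*Proof.* We first treat programs. Call $X\subseteq M$ *$h$-good* if:

- (i) $X$ is empty or contains a word;
- (ii) $X$ is a thin set of words, or $X\cap\Omega$ is large;
- (iii) $\Omega\subseteq X$, or the words of $X$ form a regular language of star height at most $h$.

The $h$-good sets are closed under union. They are also closed under product. Indeed, if $X$ and $Y$ both contain words, then $XY$ contains all faults of $Y$ and a permuted copy of the faults of $X$. Its words are the products of the words of $X$ and $Y$.

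We show by structural induction that if loops from $\Lambda$ are nested at most $j$ deep in a program, then its entries are $jd$-good. Nested loops are distinct programs, so we need only consider $j\le|\Lambda|$. Only loops require an argument. Let the entries of $E$ be $h$-good, and let $Y=(E\cup F)^*$.

Cut a walk from $p$ to $q$ at its last visit to $p$, and repeat this on the remainder. This shows that $Y_{pq}$ is the finite union of the products

$$Y_{r_0r_0}E_{r_0r_1}Y_{r_1r_1}\cdots E_{r_{i-1}r_i}Y_{r_ir_i}$$

over sequences of distinct states $p=r_0,\dots,r_i=q$. So it suffices to consider a diagonal entry $Y_{rr}$. It contains $\varepsilon$, which gives (i).

*Case $e^*\notin\Lambda$.* If $F_r=\Omega$, then $Y_{rr}$ is $h$-good. Otherwise, by (i), $r$ lies on no cycle of nonempty entries of $E$, and $Y_{rr}=\{\varepsilon\}$.

*Case $e^*\in\Lambda$.* Here we may take $h+d=jd\le|\Lambda|d$. Call an entry $X$ of $E$ or $F$ *relevant* if it occurs on a closed walk at $r$ through nonempty entries. By (i), we then have $uXv\subseteq Y_{rr}$ for some words $u,v$.

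If a relevant entry contains $\Omega$, then so does $Y_{rr}$, and we are done. Otherwise, the words of each relevant entry of $E$ have star height at most $h$. Eliminating a state adds at most one level of stars. So $K_r$, which is the set of words of $Y_{rr}$, has star height at most $h+d$. This gives (iii).

For (ii), if $K_r$ is dense, then $F_r$ is large by Lemma 1. If $Y_{rr}$ contains a fault, then so does some relevant entry. That entry contains a large set of faults, and hence so does $Y_{rr}$. In the remaining case, $Y_{rr}$ is a thin set of words.

Finally, we extend (ii) to assertions by induction. Unions are immediate. A product $XY$ of nonempty sets contains all faults of $Y$. If $Y$ consists of words, the product contains a permuted copy of the faults of $X$, and it is a thin set of words when both factors are. An intersection is a thin set of words if one of its parts is. Otherwise, the bounds on the missing faults add up. ∎

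**Proposition 2 (Soundness of Invariants under Faults).** *If $2N^3|\Lambda|d<\beta$, then the interpretation of Lemma 2 satisfies $\mathrm{Inv}_c$ for every loop in $\Lambda$.*

*Proof.* Let $e^*\in\Lambda$, let $J$ have width at most $c$, and assume $[\![J]\!]E\subseteq[\![J]\!]$. It suffices to show $[\![J]\!]F\subseteq[\![J]\!]$. So let $X=[\![J]\!]_{pr}$ and $F_r$ be nonempty. As $XF_r=F_r$, we must show $F_r\subseteq X$.

The assumption gives $XK_r\subseteq X$. Since $K_r$ is dense, $X$ is not a thin set of words. By Lemma 3, it misses at most $c(\tau-1)$ faults. The set $F_r$ misses at most $\tau-1$, and $(c+1)(\tau-1)<N$. Hence $X$ meets $F_r$. Because $F_r$ is an orbit of $H_r$ and $XK_r\subseteq X$, all of $F_r$ lies in $X$. ∎

**Theorem 1 (Lower Bound).** *For even $N\ge4$, width $1\le c<N$, and $k\ge0$ ghost bits,*

$$\mathrm{inv}_c(W\le S_0)\ \ge\ \frac{\beta}{2^{k+1}N^4}-1 .$$

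*Proof.* Suppose that a smaller set of loops proves the claim, and add $L$ to it to obtain $\Lambda$. As $d=N2^k$, we have $2N^3|\Lambda|d<\beta$. Prop. 2 and Lemma 2 give $[\![W]\!]\subseteq[\![S_0]\!]$. The diagonal entries of $[\![W]\!]$ contain every fault, whether or not $W\in\Lambda$. We show that no entry of $[\![S_0]\!]$ contains the fault 0.

Say that $X\subseteq M$ *carries $i$ to $j$* if all its words map $i$ to $j$ and it does not contain the fault $j$. This property is preserved by unions. If $X$ carries $i$ to $j$ and $Y$ carries $j$ to $j'$, then $XY$ carries $i$ to $j'$, because words act injectively.

Write $x(p)$ for the register value in memory state $p$. For the body of $L$, each $E_{pq}$ carries $x(p)$ to $x(q)$. So $H_r$ fixes $x(r)$. A large orbit has more than one point, so $F_r$ does not contain $x(r)$, and thus carries $x(r)$ to itself. It follows that $[\![L]\!]_{pq}$ carries $x(p)$ to $x(q)$. Every entry of $[\![S_0]\!]$ is a union of such entries with $x(q)=0$, and hence lacks the fault 0. ∎

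## 5 A Matching Translation

We now prove $W\le S_0$ by invariants. The auxiliary loops simulate automata, keeping as much of the automaton state in memory as will fit.

Consider a deterministic automaton over $\Sigma$ with initial state $q_0$ and transitions $q\mapsto q^\ell$. A family of assertions $X_q$ is *closed* in an interpretation if, for all $q$ and $\ell$,

$$1\le X_{q_0},\qquad X_q\,\ell\le X_{q^\ell},\qquad X_q\top\le X_q .$$

**Lemma 4 (Automata as Auxiliary Loops).** *For an automaton with $z$ states, there are programs $A_q$ and a set of at most $\lceil z/d\rceil$ loops with two properties. The family $A_q$ is closed in every interpretation. If $\mathrm{Inv}_c$ holds for these loops, then $A_q\le X_q$ for every closed family $X_q$ of width at most $c$.*

*Proof.* Let $m=\lceil z/d\rceil$, and name the states by distinct pairs $(i,p)$ with $1\le i\le m$ and $p\in D$. Put

$$e_{ij}=\sum_{\ell\in\Sigma}\ell\,\{(p,p'):(i,p)^\ell=(j,p')\}.$$

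Let $f_j=\top[p_0]$ if $q_0=(j,p_0)$, and $f_j=0$ otherwise. We solve the system

$$f_j+\sum_iY_ie_{ij}\le Y_j\qquad(1\le j\le m) \tag{4}$$

by the usual elimination. Let $u=e_{mm}^*$. For $i,j<m$, replace $f_j$ by $f_j+f_mue_{mj}$ and $e_{ij}$ by $e_{ij}+e_{im}ue_{mj}$. Solve this smaller system, and set

$$Y_m=\Big(f_m+\sum_{i<m}Y_ie_{im}\Big)u .$$

By (2), this solves (4). The construction introduces one loop per unknown.

Assume $\mathrm{Inv}_c$ for these loops, and let $Y'$ be a solution of width at most $c$. The rule for $u$ gives $Y'_mu\le Y'_m$, so $(f_m+\sum_{i<m}Y'_ie_{im})u\le Y'_m$. Therefore $Y'_1,\dots,Y'_{m-1}$ solve the smaller system. By induction on $m$, we obtain $Y_j\le Y'_j$ for all $j$.

Define $A_{(j,p)}=Y_j[p]\top$. This family is closed by (4), since $[p]\top\ell\le e_{ij}[p']\top$ whenever $(i,p)^\ell=(j,p')$.

Given a closed family $X$, put $Y'_j=\sum_pX_{(j,p)}[p]$. This solves (4): we have $\top[p_0]\le X_{q_0}[p_0]$, and each transition $(i,p)^\ell=(j,p')$ gives

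$$X_{(i,p)}\,\ell\,\{(p,p')\}\ \le\ X_{(j,p')}\top[p']\ \le\ X_{(j,p')}[p'] .$$

Hence $A_{(j,p)}\le Y'_j[p]\top\le X_{(j,p)}$. ∎

**Theorem 2 (Upper Bound).** *For even $N\ge4$, width $1\le c<N$, and $k\ge0$ ghost bits,*

$$\mathrm{inv}_c(W\le S_0)\ \le\ 2N\left\lceil\beta/2^k\right\rceil+1 .$$

*Proof.* For a nonempty $P\subseteq\Omega$ with $|P|\le\tau$, consider the automaton on the $|P|$-element subsets of $\Omega$, started at $P$. Let $A^P_Q$ be its programs from Lemma 4. We show by induction on $|P|$ that the loops of $2|P|$ automata suffice to prove

$$A^P_Q\le S_j\qquad\text{for all }Q\text{ and all }j\in Q. \tag{5}$$

Pick $i_0\in P$. Consider the automaton on pairs $(Q,i)$ with $|Q|=|P|$ and $i\in Q$, started at $(P,i_0)$, and let $C_{Q,i}$ be its programs. Lemma 4 gives

$$A^P_Q\le\sum_{i\in Q}C_{Q,i},\qquad C_{Q,i}\le S_i,\qquad C_{Q,i}\le A^{P\setminus\{i_0\}}_{Q\setminus\{i\}}\quad(\text{if }|P|>1),$$

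because each right-hand side forms a closed family, the second by (3). For $j\in Q$, we get $C_{Q,i}\le S_j$ from the second inequality if $j=i$. If $j\ne i$, we get it from the third and the induction hypothesis. This proves (5).

Partition $\Omega$ into nonempty blocks $P_0,\dots,P_c$ of size at most $\tau$, and establish (5) for each block. This takes $2N$ automata with at most $N\beta$ states each, and so at most $2N\lceil\beta/2^k\rceil$ loops.

For $|Q|=|P_0|$, define

$$X_Q=\sum_{(Q_1,\dots,Q_c)}A^{P_1}_{Q_1}\cap\dots\cap A^{P_c}_{Q_c},$$

where the sum ranges over the ordered partitions of $\Omega\setminus Q$ with $|Q_i|=|P_i|$. This family has width $c$ and is closed for the automaton of $P_0$. So $A^{P_0}_Q\le X_Q$.

If $0\in Q$, then $A^{P_0}_Q\le S_0$ by (5). Otherwise, each summand of $X_Q$ has 0 in one of its sets $Q_i$, and (5) again gives $A^{P_0}_Q\le S_0$. Finally, $J=\sum_QA^{P_0}_Q$ satisfies $1\le J$ and $J(a+b)\le J$. One more induction, on $W$, yields $W\le J\le S_0$. ∎

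Thms. 1 and 2, together with Prop. 1, determine the cost as $\lceil\beta/2^k\rceil$ up to a factor polynomial in $N$.

**Corollary 1 (Cost of Positive Translations).** *Let $N=2^n$ with $n\ge2$. A proof of $W\le S_0$ by positive invariants with $m$ inductions, $k$ ghost bits and width $c$ satisfies*

$$(c+1)\big(\log_2(m+1)+k+4n+1\big)\ \ge\ 2^n .$$

*In particular, if $c$ and $k$ are polynomial in $n$, replacing the single summary takes $2^{2^n/\mathrm{poly}(n)}$ inductions.*

*Proof.* The inequality is trivial for $c\ge N$. Otherwise, use Thm. 1 and $\beta\ge(N/\tau)^\tau\ge2^\tau\ge2^{N/(c+1)}$. ∎

## 6 Summaries and Invariants in Kleene Algebra

The gap is present even without memory. For $d=1$, programs are regular expressions. The rules $\mathrm{Sum}_1$ and $\mathrm{Inv}_1$ are then the *left-handed* and *right-handed* star rules of Kleene algebra.

A *derivation* is a sequence of equations, where $e\le f$ abbreviates $e+f=f$. Each line is an instance of an idempotent semiring axiom or of (2), or follows from earlier lines by the rules of equality, including congruence, or by the chosen star rule. Lines may be reused and may have any size. There is no rule that substitutes expressions for letters in a derived line. Either star rule alone derives all valid equations [1, 3, 13, 14].

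Define

$$u=b^*a,\qquad v=b+au^{N-2},\qquad C=((a+b)v)^*,\qquad T=\big((1+u)^{N-2}+v\big)\,C .$$

Written out, $T$ has length $O(N)$. Up to mirroring and rearrangement, $W\le T$ is one half of Conway's two-letter identity for the symmetric group [2, 14].

**Theorem 3 (Separation of the Two Star Rules).** *For even $N\ge4$, the inequality $(a+b)^*\le T$ has a left-handed derivation with polynomially many lines and one induction. Every right-handed derivation has at least*

$$\frac1{4N^3}\binom N{N/2}-1$$

*lines, which is $2^{N-O(\log N)}$ as $N$ grows. For the mirrored inequality, the roles are exchanged.*

*Proof.* Put $T_0=C$, $T_1=vC$, and $T_i=u^{N-i}C$ for $2\le i<N$. The semiring laws give $T=\sum_iT_i$. We have $\ell\,T_{i^\ell}\le T_i$ for all $i$ and $\ell$:

- For $i=0$, this is $\ell vC\le C$, by (2).
- For $i=1$, it holds by the definition of $v$.
- For $i\ge2$, it follows from $a\le u$ and $bu\le u$.

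Each letter permutes $\Omega$, so summing over $i$ gives $(a+b)T\le T$. Together with $1\le T$, one use of the summary rule proves the inequality. All these steps take polynomially many lines.

Now take a right-handed derivation with $m$ lines. Collect in $\Lambda$ the loop of each use of the star rule. For each congruence step from $e=f$ to $e^*=f^*$, add both loops. This step then follows from $\mathrm{Inv}_1$, since $f^*e\le f^*$ gives $e^*\le f^*$, and symmetrically. Finally add $b^*$ and $C$, so that $|\Lambda|\le2m+2$.

If $m$ were below the stated bound, Prop. 2 would apply with $c=d=1$. Every line would hold in the fault semantics, and so $[\![W]\!]\subseteq[\![T]\!]$.

However, $b^*$ is thin and has no faults. The faults of $T$ are therefore those of $C$. Every word of $v$ maps 1 to 0, so every word of $(a+b)v$ fixes 0. Any faults of $C$ thus lie in a large orbit of a group that fixes 0. Hence $[\![T]\!]$ lacks the fault 0, which $[\![W]\!]$ contains. ∎

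## 7 Related Work

Summaries go back to the subgoal induction of Morris and Wegbreit [17], who also relate it to invariants. They appear in refinement [8] and in separation logic [19]. Our question comes from Ernst's translations and his discussion of left and right folds [4]. Algebraically, (1) is a residual, and its use to pass between the two star rules is due to Pratt [18].

The closest earlier results concern one-sided Kleene algebra. Kozen [12] gives an algebra that satisfies one star rule but not the other. The rules nevertheless prove the same equations. This was shown by Boffa [1] using Krob's theorem [14], and there are more direct proofs by Kozen and Silva [13], by Das, Doumane and Pous [3], and by Kappé [11]. Because of this completeness, no model of the full rule can give our bounds. The fault semantics validates it only for a given finite set of loops. We know of no earlier superpolynomial separation between the two rules.

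Mann et al. [15] use prophecy variables to avoid quantified invariants. Frenkel et al. [5] show that backward reasoning and prophecy increase what can be proved with a restricted class of predicates. These results concern the formulas that a proof needs. Ours count inductions in a setting where both approaches succeed.

Several ingredients are borrowed. Adding extra elements to a star, depending on the group it generates, follows Conway's independence models [2]. Lemma 1 builds on [7, 16], and the representation in Lemma 2 uses a standard method [9]. Programs with finite memory are essentially those of [6]. The new steps are the choice of large orbits as faults, the soundness of forward induction for this choice, and the resulting trade-off.

## 8 Conclusion and Outlook

The negative occurrence of the summary in Ernst's translation cannot be removed cheaply within the assertions of Def. 1. A single summary can replace doubly exponentially many inductions with positive invariants. For our example, we have determined how far ghost bits and conjunctions reduce this number. A tool that uses such assertions therefore gains much from offering both loop rules directly.

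Two questions remain open. One is whether Thm. 3 survives a rule that substitutes into derived lemmas at unit cost. The other is whether our example is a worst case among all summary proofs of its size.

## References

1. M. Boffa. Une condition impliquant toutes les identités rationnelles. *RAIRO Informatique Théorique et Applications* 29, 1995.
2. J. H. Conway. *Regular Algebra and Finite Machines*. Chapman and Hall, 1971.
3. A. Das, A. Doumane, D. Pous. Left-handed completeness for Kleene algebra, via cyclic proofs. LPAR 2018.
4. G. Ernst. A complete approach to loop verification with invariants and summaries. arXiv:2010.05812.
5. E. Frenkel, K. L. McMillan, O. Padon, S. Shoham. Simplifying safety proofs with forward-backward reasoning and prophecy. arXiv:2604.15266.
6. N. B. B. Grathwohl, D. Kozen, K. Mamouras. KAT + B! CSL-LICS 2014.
7. H. Gruber, M. Holzer. Finite automata, digraph connectivity, and regular expression size. ICALP 2008.
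8. E. C. R. Hehner, A. M. Gravell. Refinement semantics and loop rules. FM 1999.
9. R. Hirsch, I. Hodkinson. *Relation Algebras by Games*. North-Holland, 2002.
10. C. A. R. Hoare. An axiomatic basis for computer programming. *CACM* 12, 1969.
11. T. Kappé. An elementary proof of the FMP for Kleene algebra. arXiv:2212.10931.
12. D. Kozen. On Kleene algebras and closed semirings. MFCS 1990.
13. D. Kozen, A. Silva. Left-handed completeness. *Theoretical Computer Science* 807, 2020.
14. D. Krob. Complete systems of B-rational identities. *Theoretical Computer Science* 89, 1991.
15. M. Mann, A. Irfan, A. Griggio, O. Padon, C. Barrett. Counterexample-guided prophecy for model checking modulo the theory of arrays. arXiv:2101.06825.
16. R. McNaughton. The loop complexity of pure-group events. *Information and Control* 11, 1967.
17. J. H. Morris, B. Wegbreit. Subgoal induction. *CACM* 20, 1977.
18. V. Pratt. Action logic and pure induction. JELIA 1990.
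19. T. Tuerk. Local reasoning about while-loops. VSTTE Theory Workshop, 2010.
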